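# Distribution-Free K-Medoids Error via Missing Mass: A Phase Transition Between Candidates and References

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample K-medoid is chosen from $m$ random candidate points by minimizing the average distance to $n$ random reference points. Babu et al. compare it with the truly best choice among the same candidates, and call the relative error $\mathrm{err}_1$. We ask how large $\mathrm{err}_1$ can be over all metric spaces and all distributions. We answer this up to universal constants for $2\le K\le\min(m,n)/64$. The worst case is $\Theta(\sqrt{m/n})$ for $m\le n/2$, whatever $K$ is. It rises to $\Theta(\min\{\ln K,n/K\})$ at $m=n$, and then grows like $2^{m-n}$. For $m\le n$, no selection rule improves on the sample medoid by more than a constant factor. We also bound the true cost of every local optimum of PAM. The only assumption on the distribution is that the cost is finite.

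## 1 Introduction

Babu, Agarwal, Babu and Chandrasekaran [1] evaluate K-medoids on the distribution that generated the data. They split the true error into two parts. Minimum estimation (ME) error arises because the centers must come from a random list of candidates. Minimum mean estimation (MME) error arises because the candidates are scored on a random list of references. They bound the second part under a power-variance model with bounded kurtosis, and recommend far more candidates than references.

The true error has no distribution-free bound, since a distant cluster of small mass will not be sampled. For this reason, sampling guarantees for $K\ge2$ centers normally assume bounded diameter, moment bounds or balanced clusters. But a cluster that is never sampled is also unavailable to the best choice of candidates. This raises a question about the decomposition: *does the MME part need any distributional assumption?*

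In a metric space it does not, as long as candidates do not outnumber references. This paper contributes:

- The worst-case MME error as a function of $K$, $m$ and $n$, up to universal constants.
- Matching lower bounds for every selection rule when $m\le n$.
- A relative deviation inequality over all subsets of the candidates. It implies that $O(m/\eta^2)$ references suffice for relative error $\eta$.
- A true-cost guarantee for PAM. It loses a factor $O(\ln K)$, or a constant factor if it may use twice as many medoids as the benchmark.

Earlier work is discussed in sections 3.4 and 4.1. All proofs are in the appendices.

## 2 Problem Formulation

Let $(\mathbb X,d)$ be a separable metric space with closed balls $B(x,r)$. Let $P$ be a Borel probability measure that has a finite first moment and is not a point mass. Let $Y,X_1,X_2,\dots$ be iid from $P$, and put $S_t=\{X_1,\dots,X_t\}$. We write $Pf=\int f\,dP$ and $f_C=d(\cdot,C)$. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide universal constants only. Unless stated otherwise, $m,n\ge2$ and $K\ge1$.

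**Definition 1 (Candidates and References).** The candidates are $S=S_m$. The references are $X_1,\dots,X_n$, with empirical measure $P_n$. A set $C$ is *feasible* if $C\subseteq S$ and $1\le|C|\le K$.

Here $m$ counts candidate points, as in the algorithmic part of [1]. In the error bounds of [1] it counts candidate $K$-tuples.

**Definition 2 (Eccentricities and Medoids, after [1]).** Put $\mathrm{Ecc}(C)=Pf_C$ and $\widehat{\mathrm{Ecc}}(C)=P_nf_C$. Among feasible sets, the *true sample medoid* $\hat\nu$ minimizes $\mathrm{Ecc}$ and the *sample medoid* $\hat{\hat\nu}$ minimizes $\widehat{\mathrm{Ecc}}$. Ties are broken by a fixed ordering of index sets. Also put
$$V=\mathbb E\,\mathrm{Ecc}(\hat\nu),\qquad \mathrm{opt}_k=\inf_{O\subseteq\mathbb X,\ 1\le|O|\le k}\mathrm{Ecc}(O),\qquad \rho_t=\mathbb E\,d(Y,S_t).$$

**Example 1 (Discrete Metric).** Let $\mathbb X$ be finite, with distinct points at distance 1. Then $\mathrm{Ecc}(C)=1-P(C)$. The sample medoid takes the $K$ most frequent candidates, and $\hat\nu$ takes the $K$ most probable ones. The quantity $\rho_t=\sum_xP(x)(1-P(x))^t$ is the expected missing mass.

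All three orderings of $m$ and $n$ correspond to natural procedures.

| Regime | Procedure |
|---|---|
| $m<n$ | Subsample the candidates and score them on all the data |
| $m=n$ | Exhaustive K-medoids, or PAM |
| $m>n$ | Score all the data on a subsample, as in a round of MCPAM [1] or unweighted OneBatchPAM [8] |

### 2.1 Definition of the Worst-Case Error

**Definition 3 (Worst-Case MME Error).** The MME error of [1] and its worst case are
$$\mathrm{err}_1=\frac{\mathbb E\,\mathrm{Ecc}(\hat{\hat\nu})-V}{V},\qquad \mathcal E(K,m,n)=\sup_{(\mathbb X,d,P)}\mathrm{err}_1 .$$
The denominator is positive, since $V\ge\rho_m>0$.

When $\mathrm{opt}_K>0$, the ME error is $\mathrm{err}_2=V/\mathrm{opt}_K-1$. The true error $\mathrm{err}_3$ then satisfies $1+\mathrm{err}_3=(1+\mathrm{err}_1)(1+\mathrm{err}_2)$. The ME part is elementary: lemma 1 gives $V\asymp\mathrm{opt}_K+\rho_m$.

**Definition 4 (Selection Rule).** For $m\le n$, a selection rule is a possibly randomized map from $X_1,\dots,X_n$ to a feasible set. It may depend on $(\mathbb X,d)$ but not on $P$. Its error is defined as in definition 3.

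## 3 Results on the Worst-Case Error

This section states:

- the order of $\mathcal E(K,m,n)$ in every regime;
- the deviation inequality behind the rate $\sqrt{m/n}$.

### 3.1 The Phase Transition

Write $\Lambda=\min\{\ln K,\ n/K\}$.

**Theorem 1 (Worst-Case MME Error).** *If $2\le K\le\min(m,n)/64$, then*
$$\mathcal E(K,m,n)\asymp\begin{cases}\sqrt{m/n}, & m\le n/2,\\[2pt] \min\left\{\Lambda,\ \dfrac{n}{n-m}\ln\dfrac{n}{n-m}\right\}, & n/2<m<n,\\[6pt] \Lambda+2^{m-n}, & m\ge n.\end{cases}$$
*For $m\le n$ the lower bound holds for every selection rule, on a finite space with the discrete metric.*

The upper bounds are proved in appendices B and C, and the lower bounds in appendix D.

Ordinary K-medoids therefore sits at the critical point. If 1% of the data is used for scoring only, $\mathrm{err}_1$ is bounded by a universal constant. If every point is a candidate, it can be of order $\ln K$ however large the sample is. The worst distribution changes with $n$, so this is compatible with consistency.

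The setting of [1] allows semi-metrics, and for these the answer is different (appendix D.4).

**Proposition 1 (Semi-Metrics).** *If the triangle inequality is dropped, then $\mathcal E(K,m,n)=\infty$ whenever $m>K$ and $n\ge3K$.*

### 3.2 Error Bounds with Many References

**Theorem 2 (Relative Deviation over All Subsets).** *Let $n\ge2m$ and $\delta=\sqrt{m/(n-m)}$. Let $Q$ be the empirical measure of $X_{m+1},\dots,X_n$. There is a random variable $Z\ge0$ with $\mathbb EZ\le1152\,\delta\rho_m$ such that every nonempty $C\subseteq S$ satisfies*
$$(P-Q)(f_C-f_S)\le25\,\delta\,\mathrm{Ecc}(C)+Z .$$

The additive term is controlled by $\rho_m$, a cost that every subset of $S$ pays in expectation. The resulting guarantee is purely multiplicative.

**Theorem 3 (Approximate Minimizers).** *Let $n\ge2m$ and $\alpha\ge1$. If a data-dependent feasible set $C$ satisfies $\widehat{\mathrm{Ecc}}(C)\le\alpha\,\widehat{\mathrm{Ecc}}(\hat{\hat\nu})$, then*
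$$\mathbb E\,\mathrm{Ecc}(C)\le\alpha\left(1+O(\sqrt{m/n})\right)V .$$

The main tool is lemma 2. At each scale it gives a partition whose discrete missing mass is controlled by the nearest-neighbor distance. A union bound over sets of cells, weighted by their probabilities, then has a logarithm controlled by that same missing mass.

### 3.3 Example

**Example 2 (Discrete Metric, cont'd).** The following informal picture is made precise in appendix D.2. Take about $K$ heavy points of mass $\mu/n$, and some light points of mass $1/n$. For $\mu$ up to a small multiple of $\Lambda$, some heavy points appear only twice and look light. Omitting one costs $\mu$ times more than omitting a light point.

When $m=n$ the benchmark suffers little, because a heavy point is about $\mu^2/2$ times more likely to appear twice than to be absent. When $m=(1-\varepsilon)n$, absence from the candidates becomes about $e^{\varepsilon\mu}$ times more likely. This cancels the effect once $\mu$ is much larger than $\varepsilon^{-1}\ln\varepsilon^{-1}$.

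### 3.4 Related Work

The bound on $\mathrm{err}_1$ in [1] uses independent references for each candidate tuple, and its constants depend on the variance model and the kurtosis. Jiang and Arias-Castro [13] prove consistency of K-medoids for a fixed distribution. For $K=1$, distribution-free comparison of candidates goes back to Indyk [12].

For $K\ge2$, the guarantees we know for uniform sampling are of three kinds.

- Those of [3, 7, 17] have an additive error that scales with the diameter.
- Those of [10, 19] concern Euclidean $k$-means and depend on moment bounds.
- The multiplicative guarantees of [5, 11, 16] require large optimal clusters. Huang, Jiang and Lou [11] show that dependence on cluster size is necessary when the benchmark is $\mathrm{opt}_K$. Carmel and Krauthgamer [5] also assume separation, and work in Hilbert space.

Our benchmark is $V$, so our theorems do not subsume these results. They show that against $V$, none of these assumptions is needed.

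The missing mass in metric spaces was studied by Berend and Kontorovich [4] and by Maurer [15]. The result closest in form to theorem 2 is Maurer's bound on the empirical Wasserstein distance through the missing mass and the size of a net. That bound is additive and assumes bounded diameter. Competing with a restricted oracle that knows $P$ is also the viewpoint of Orlitsky and Suresh [18]. Dyadic chaining and weighted union bounds are standard. To our knowledge, lemma 2 and its use to obtain multiplicative bounds are new.

## 4 The True Error of PAM

Exact minimization of $\widehat{\mathrm{Ecc}}$ is NP-hard, and PAM stops at a local optimum.

**Definition 5 (Swap-Optimal Set).** A feasible $C$ is *swap-optimal* if no feasible set obtained by adding one candidate and deleting at most one point has smaller $\widehat{\mathrm{Ecc}}$.

The sample medoid is swap-optimal. So is the output of PAM, from any initialization.

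### 4.1 Theoretical Guarantees and Related Work

**Theorem 4 (PAM Guarantees).** *Every data-dependent swap-optimal set $C$ satisfies*
$$\mathbb E\,\mathrm{Ecc}(C)\lesssim\left(\Lambda+2^{\max(m-n,0)}\right)V .$$
*If $m=n$, then for every $1\le k\le K$ it also satisfies*
$$\mathbb E\,\mathrm{Ecc}(C)\lesssim\rho_n+\ln\!\left(\frac{2K}{K+1-k}\right)\mathrm{opt}_k .$$

In particular, PAM with $2k$ medoids has expected true cost $O(\mathrm{opt}_k+\rho_n)$. By lemma 1, this is within a constant factor of the best $k$ sample points chosen with full knowledge of $P$.

Arya et al. [2] proved that a single-swap local optimum of metric $k$-median, with any finite sets of clients and facilities, costs at most 5 times the optimum. In our notation,
$$\widehat{\mathrm{Ecc}}(C)\le5\,\widehat{\mathrm{Ecc}}(\hat{\hat\nu}).\tag{1}$$
(A swap-optimal set with fewer than $K$ points is exactly optimal.) Theorems 1 and 4 show that at $m=n$ the out-of-sample counterpart of the constant 5 is $\Theta(\Lambda)$.

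The guarantees for MCPAM [1] and OneBatchPAM [8] operate at $m\gg n$ and depend on gaps between objective values. Theorem 1 shows that minimizing over a fixed small batch does require some assumption. It is not a lower bound for MCPAM itself, which enlarges the batch adaptively and rescores accepted swaps.

## 5 Conclusions

In metric spaces, the decomposition of [1] isolates a part of the K-medoids error that has a tight distribution-free bound. That bound favors having more references than candidates, and it changes character at $m=n$.

Two questions remain open here: (i) the leading constants, which we have not tried to optimize; (ii) the corresponding rates for powers of a metric, such as the $k$-means loss.

## Appendix A. Nearest Neighbors and Missing Mass

Sums over $j$ run over $\mathbb Z$. We repeatedly use
$$x\le\sum_j2^j\,\mathbf 1\{x>2^j\}\le2x\qquad(x\ge0).\tag{2}$$

**Lemma 1 (Best Candidates).** *For every $m\ge1$,*
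$$\max(\mathrm{opt}_K,\rho_m)\le V\le2\,\mathrm{opt}_K+\rho_m,$$
$$\mathbb E\,\widehat{\mathrm{Ecc}}(\hat{\hat\nu})\le2\,\mathrm{opt}_K+\rho_m\mathbf 1\{m<n\}\le3V .$$

*Proof.* The lower bound on $V$ is immediate. Fix $O$ with $1\le|O|\le K$, and let $C$ consist of a nearest candidate to each $o\in O$. If $o$ is nearest to $y$, then
$$f_C(y)\le d(y,o)+d(o,S)\le2f_O(y)+f_S(y).$$
Integrate against $P$ or $P_n$, take expectations, and take the infimum over $O$. For $P_n$, note that $\mathbb Ef_S(X_i)$ is $0$ for $i\le m$ and $\rho_m$ for $i>m$. ∎

**Lemma 2 (Partition with Small Missing Mass).** *Let $t\ge2$ and $r>0$. There is a countable Borel partition of $\mathbb X$ into cells $A$ of diameter at most $12r$ such that*
$$\sum_AP(A)(1-P(A))^t\le4\Pr(d(Y,S_t)>r).$$

*Proof.* Put $\phi(y)=(1-P(B(y,r)))^t$, so that $P\phi=\Pr(d(Y,S_t)>r)$. It suffices to show $\int_A\phi\,dP\ge\frac14P(A)(1-P(A))^t$ for each cell.

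Call $z$ *dense* if $P(B(z,r))\ge1/t$. Let $\mathcal N$ be a maximal set of dense points with mutual distances greater than $6r$. It has at most $t$ points. Assign each point within distance $6r$ of $\mathcal N$ to a nearest member, breaking ties in a fixed order. The cell of $z\in\mathcal N$ contains $B(z,3r)$ and has diameter at most $12r$.

Split the unassigned points into countably many Borel cells of diameter at most $r$. These points are not dense, so $\phi\ge(1-1/t)^t\ge1/4$ on such cells, as required.

Now let $A$ be the cell of $z\in\mathcal N$, and put $p=P(A)$.

- Suppose $P(B(z,2r))\ge p/2$. Each $y\in B(z,2r)$ has $B(y,r)\subseteq A$. Hence $\int_A\phi\,dP\ge\frac p2(1-p)^t$.
- Otherwise, each $y\in B(z,r)$ has $P(B(y,r))<p/2$. Since $z$ is dense,
$$\int_A\phi\,dP\ge\tfrac1t(1-p/2)^t\ge\tfrac1t(1+p/2)^t(1-p)^t\ge\tfrac p2(1-p)^t.\qquad∎$$

Given $t\ge2$, let $\Pi_j$ be this partition for $12r=2^j$, and put $u_j=\sum_{A\in\Pi_j}P(A)(1-P(A))^t$. These partitions are deterministic and need not be nested. By (2),
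$$\sum_j2^ju_j\le96\,\rho_t.\tag{3}$$

A cell of large mass needs separate treatment. If a cell $A_0$ of any countable partition has mass $p\ge1/2$, then for every integer $s\ge1$,
$$\max\{p(1-p)^s,\ (1-p)2^{-s}\}\le(1-p)p^s\le\sum_{A\ne A_0}P(A)(1-P(A))^s.\tag{4}$$
The last step holds because $1-P(A)\ge p$ for $A\ne A_0$.

**Lemma 3 (Changing the Sample Size).** *If $1\le s\le t$ and $t\ge2$, then $\rho_s\le192\cdot2^{t-s}\rho_t$.*

*Proof.* Use the partitions for $t$. If $d(Y,S_s)>2^j$, then the cell of $Y$ in $\Pi_j$ misses $S_s$. By (4), this has probability at most
$$2\sum_{A\in\Pi_j:\ P(A)\le1/2}P(A)(1-P(A))^s\le2^{t-s+1}u_j.$$
Now apply (2) and (3). ∎

The next lemma uses the greedy construction of density nets [6].

**Lemma 4 (Many Centers).** *For $k,t\ge1$, $\mathrm{opt}_k\le2e^{t/k}\rho_t$.*

*Proof.* Let $r(y)=\inf\{r\ge0:P(B(y,r))>1/(k+1)\}$, a 1-Lipschitz function. The open ball of radius $r(y)$ about $y$ has mass at most $1/(k+1)$. It therefore misses $S_t$ with probability at least $e^{-t/k}$. Hence $\mathbb E\,r(Y)\le e^{t/k}\rho_t$.

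Fix $\eta>0$ and start with $O=\emptyset$. While some $y$ has $d(y,O)>2r(y)+3\eta$, add such a point to $O$, choosing it with $r(y)$ within $\eta$ of the infimum over such points.

If $y$ is chosen before $y'$, then $d(y,y')>2r(y')+3\eta\ge r(y)+r(y')+2\eta$. So the balls $B(y,r(y)+\eta)$, $y\in O$, are disjoint. Each has mass greater than $1/(k+1)$. The procedure thus stops with $|O|\le k$ and $\mathrm{Ecc}(O)\le2\,\mathbb E\,r(Y)+3\eta$. Let $\eta\to0$. ∎

## Appendix B. Fewer Candidates than References

This appendix uses the partitions $\Pi_j$ with $t=m$. We first prove a bound for all $m<n$, and then refine it for $m\le n/2$.

### B.1 A Bound for All Lipschitz Functions

**Lemma 5 (One-Sided Comparison).** *Let $\varepsilon=1-m/n>0$ and $\ell=\frac4\varepsilon\ln\frac e\varepsilon$. There is a random variable $Z'\ge0$ with $\mathbb EZ'\le576\rho_m$ such that every nonnegative 1-Lipschitz $f$ satisfies*
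$$Pf\le8\ell\,P_nf+Z'.$$

*Proof.* We have $2+\ln\ell\le4+2\ln(1/\varepsilon)\le\varepsilon\ell$. For $p\le1/2$ and $N\sim\mathrm{Bin}(n,p)$, Markov's inequality for $\ell^{-N}$ gives
$$\Pr(N\le np/\ell)\le\ell^{np/\ell}(1-p+p/\ell)^n\le(1-p)^ne^{np(2+\ln\ell)/\ell}\le(1-p)^ne^{(n-m)p}\le(1-p)^m.\tag{5}$$

Call a cell $A$ *starved* if $2\ell P_n(A)<P(A)$. Let $\xi_j$ be the $P$-mass of the starved cells of $\Pi_j$. By (5), cells of mass at most $1/2$ contribute at most $u_j$ to $\mathbb E\xi_j$.

Suppose a cell has mass $p>1/2$. For each integer $0\le i<n/2$,
$$p^i(1-p)^{n-i}=(1-p)\,[p(1-p)]^i(1-p)^{n-1-2i}\le2(1-p)2^{-n}.$$
So this cell is starved with probability at most $2(1-p)\Pr(\mathrm{Bin}(n,\frac12)\le\frac n{2\ell})$. By (5) and (4), this is at most $2(1-p)2^{-m}\le2u_j$. Altogether $\mathbb E\xi_j\le3u_j$.

A cell of $\Pi_j$ that meets $\{f>2^{j+1}\}$ lies inside $\{f>2^j\}$. Hence
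$$P(f>2^{j+1})\le2\ell\,P_n(f>2^j)+\xi_j.$$
Multiply by $2^{j+1}$ and sum. By (2) and (3), the lemma holds with $Z'=\sum_j2^{j+1}\xi_j$. ∎

Applying lemma 5 to $f_{\hat{\hat\nu}}$ and using lemma 1 gives
$$\mathrm{err}_1\lesssim\frac n{n-m}\ln\frac{en}{n-m}\qquad(m<n).\tag{6}$$

### B.2 Proof of Theorem 2

*Step 1: an increasing chain.* Fix a nonempty $C\subseteq S$. Let $W_j=W_j(C)$ be the union of those cells of $\Pi_j$ that meet $S$ and lie inside $\{f_C>2^j\}$. By (2),
$$\sum_j2^j\left(P(W_j)+P(W_{j+1})\right)\le3Pf_C.\tag{7}$$

Put $C_j=S\setminus W_j$, which contains $C$. If $x\in C_j$, then its cell contains a point where $f_C\le2^j$. So $f_C(x)\le2^{j+1}$, and therefore $x\in C_{j+1}$. Since $S$ is finite, $C_j=C$ for all sufficiently small $j$ and $C_j=S$ for all sufficiently large $j$. Moreover,
$$f_{C_{j+1}}\le f_{C_j}\le f_C\le f_{C_{j+1}}+2^{j+2}.$$
Thus $h_j=2^{-j-2}(f_{C_j}-f_{C_{j+1}})$ takes values in $[0,1]$, and
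$$f_C-f_S=\sum_j2^{j+2}h_j.\tag{8}$$
Given $S$, the function $h_j$ depends on $C$ only through the pair $(W_j,W_{j+1})$.

*Step 2: a weighted union bound.* Define
$$Z_j=\max_{\emptyset\ne C\subseteq S}\left[(P-Q)h_j-\tfrac\delta2Ph_j-2\delta\left(P(W_j)+P(W_{j+1})\right)\right].$$
The choice $C=S$ shows that $Z_j\ge0$.

Put $N=n-m$, so that $N\delta^2=m$. A fixed function $h$ with values in $[0,1]$ satisfies $Pe^{-\delta h}\le1-\delta(1-\delta/2)Ph$. Hence
$$\mathbb E\exp\left(N\delta\left[(P-Q)h-\tfrac\delta2Ph\right]\right)\le1.$$
Let $F_j=\sum_We^{-2mP(W)}$, where $W$ runs over the distinct values of $W_j(C)$. The measure $Q$ is independent of the candidates. Summing over pairs $(W_j,W_{j+1})$ therefore gives
$$\mathbb E\left[e^{N\delta Z_j}\mid X_1,\dots,X_m\right]\le F_jF_{j+1}.$$
By Jensen's inequality,
$$\mathbb EZ_j\le\frac\delta m\left(\mathbb E\ln F_j+\mathbb E\ln F_{j+1}\right).\tag{9}$$

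*Step 3: bounding $\ln F_j$ by missing mass.* If $S$ lies in one cell of $\Pi_j$, then $W_j(C)=\emptyset$ for every $C$, and $F_j=1$. Otherwise,
$$\ln F_j\le\sum_{A\cap S\ne\emptyset}\ln\left(1+e^{-2mP(A)}\right)\le\sum_{A\cap S\ne\emptyset}e^{-2mP(A)}.$$
This sum has at least two terms. If a cell of mass greater than $1/2$ appears, its term is the smallest. Also $e^{-2p}\le1-p$ for $p\le1/2$. In both cases, then,
$$\ln F_j\le2\sum_{A\cap S\ne\emptyset}(1-P(A))^m.$$
Since $\Pr(A\cap S\ne\emptyset)\le mP(A)$, we obtain $\mathbb E\ln F_j\le2mu_j$.

*Step 4: summing over scales.* Put $Z=\sum_j2^{j+2}Z_j$. By (9) and (3),
$$\mathbb EZ\le8\delta\sum_j2^j(u_j+u_{j+1})\le1152\,\delta\rho_m.$$
By (8) and (7), every nonempty $C\subseteq S$ satisfies
$$(P-Q)(f_C-f_S)\le\tfrac\delta2Pf_C+24\,\delta Pf_C+Z.\qquad∎$$

### B.3 Proof of Theorem 3

Lemmas 5 and 1 give $\mathbb E\,\mathrm{Ecc}(C)\lesssim\alpha V$. Since $\mathbb E(P-Q)f_S=0$, theorem 2 then gives
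$$\mathbb E\,\mathrm{Ecc}(C)\le\mathbb E\,Qf_C+O(\alpha\delta V).$$
The hypothesis implies $P_nf_C\le\alpha P_nf_{\hat\nu}$. Hence
$$Qf_C\le\frac n{n-m}P_nf_C\le\alpha\Big(Qf_{\hat\nu}+\frac1{n-m}\sum_{i\le m}d(X_i,\hat\nu)\Big).$$
By independence, $\mathbb E\,Qf_{\hat\nu}=V$.

For $i\le m$, let $\hat\nu^{(i)}$ be the true sample medoid computed without index $i$, using the same tie-breaking order. Either $X_i\in\hat\nu$ or $\hat\nu=\hat\nu^{(i)}$. In both cases $d(X_i,\hat\nu)\le d(X_i,\hat\nu^{(i)})$. Lemmas 1 and 3 give
$$\mathbb E\,d(X_i,\hat\nu)\le\mathbb E\,\mathrm{Ecc}(\hat\nu^{(i)})\le2\,\mathrm{opt}_K+\rho_{m-1}\lesssim V.$$
Thus $\mathbb E\,Qf_C\le\alpha(1+O(\delta^2))V$. Finally, $\delta\le\sqrt{2m/n}\le1$. ∎

## Appendix C. Swap-Optimal Sets

This appendix uses the partitions $\Pi_j$ with $t=\min(m,n)$. The points $X_1,\dots,X_t$ are both candidates and references.

### C.1 The Farthest Sample Point

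The reassignment step in the next proof is standard in local search [2, 9].

**Lemma 6 (Farthest Point).** *Let $C$ be swap-optimal, and let $O\subseteq\mathbb X$ satisfy $1\le|O|\le k\le K$. Then*
$$\max_{i\le t}d(X_i,C)\le\frac2{K+1-k}\sum_{i\le n}d(X_i,O).$$

*Proof.* Let the maximum be $\Delta>0$, attained at $x$, and put $C^+=C\cup\{x\}$. Adding $x$ lowers $n\widehat{\mathrm{Ecc}}$ by at least $\Delta$. Swap-optimality therefore forces $|C^+|=K+1$.

For each $o\in O$, mark one nearest point $\pi(o)\in C^+$. At least $K+1-k$ points of $C^+$ are unmarked. Assign each reference to one nearest point of $C^+$. If $o\in O$ is nearest to a reference $y$, then
$$d(y,\pi(o))\le d(y,o)+d(o,C^+)\le2d(y,O)+d(y,C^+).$$
Deleting an unmarked point thus raises $n\widehat{\mathrm{Ecc}}$ by at most $2\sum d(y,O)$, summed over the references assigned to that point. For some unmarked point, this is at most the right side of the lemma. By swap-optimality it is at least $\Delta$. ∎

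### C.2 From Sample Cost to True Cost

**Lemma 7 (Transfer Bound).** *Let $C$ be swap-optimal, $1\le k\le K$ and $L\ge6$. Then*
$$\mathbb E\,\mathrm{Ecc}(C)\lesssim\mathrm{opt}_K+\rho_t+L\,\mathbb E\,\widehat{\mathrm{Ecc}}(C)+\frac K{K+1-k}\,e^{-L/48}\,\mathrm{opt}_k.$$

*Proof.* Fix nonempty sets $O,O'\subseteq\mathbb X$ with $|O|\le K$ and $|O'|\le k$. Put
$$G=\frac2{K+1-k}\sum_{i\le n}d(X_i,O').$$

Fix $j$. Assign each cell of $\Pi_j$ that meets $\{f_O\le2^j\}$ to some $o\in O$ whose ball $B(o,2^j)$ it meets. Merge the cells assigned to the same $o$. This gives at most $K$ disjoint deterministic *blocks*. They cover $\{f_O\le2^j\}$ and have diameter at most $2^{j+2}$. A block that meets $\{f_C>2^{j+3}\}$ therefore lies inside $\{f_C>2^{j+2}\}$.

Cover $\{f_C>2^{j+3}\}$ by four parts.

(a) Its points in no block have mass at most $P(f_O>2^j)$.

(b) Its points in blocks that miss $S_t$ have expected mass at most $u_j$, since their cells also miss $S_t$.

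(c) Its points in blocks $D$ with $P(D)\le LP_n(D)$ have mass at most $LP_n(f_C>2^j)$.

(d) Its remaining points lie in blocks $D$ that meet $S_t$ and satisfy $P(D)>LP_n(D)$.

Suppose a block $D$ contributes to (d). Then $nP(D)>L$. Also $D$ contains a point of $S_t$ at distance greater than $2^{j+2}$ from $C$. So $G>2^{j+2}$ by lemma 6.

Split $\{1,\dots,n\}$ into two fixed parts, each of size at least $n/3$. One part must contribute more than $2^j$ to $G$. The other part must put fewer than $nP(D)/6$ references in $D$, which is at most half of its expected count. For each of the two choices of parts, these two events are independent. Their probabilities are at most $\Pr(G>2^j)$ and, by the Chernoff bound, $e^{-nP(D)/24}$.

Since $xe^{-x/48}\le48$ for $x\ge0$, the expected mass of (d) is at most
$$2\Pr(G>2^j)\sum_{D:\ nP(D)>L}P(D)e^{-nP(D)/24}\le\frac{96K}n\,e^{-L/48}\Pr(G>2^j).$$

Multiply the four bounds by $2^{j+3}$ and sum over $j$. By (2) and (3),
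$$\mathbb E\,\mathrm{Ecc}(C)\lesssim\mathrm{Ecc}(O)+\rho_t+L\,\mathbb E\,\widehat{\mathrm{Ecc}}(C)+\frac Kn\,e^{-L/48}\,\mathbb EG.$$
Substitute $\mathbb EG=2n\,\mathrm{Ecc}(O')/(K+1-k)$ and take infima over $O$ and $O'$. ∎

### C.3 Proof of Theorem 4 and of the Upper Bounds in Theorem 1

By (1) and lemma 1, $\mathbb E\,\widehat{\mathrm{Ecc}}(C)\le15V$. Apply lemma 7 twice.

- With $k=K$ and $L=48\ln(2K)$, it gives $\mathbb E\,\mathrm{Ecc}(C)\lesssim\rho_t+\ln(2K)\,V$.
- With $k=\lceil K/2\rceil$ and $L=6+96t/K$, its last term is at most $4\rho_t$ by lemma 4. This gives $\mathbb E\,\mathrm{Ecc}(C)\lesssim\rho_t+(1+n/K)V$.

Lemma 3 gives $\rho_t\lesssim2^{\max(m-n,0)}\rho_m$, and $\rho_m\le V$. This proves the first claim of theorem 4.

If $m=n$, then (1) and lemma 1 give $\mathbb E\,\widehat{\mathrm{Ecc}}(C)\le10\,\mathrm{opt}_K\le10\,\mathrm{opt}_k$. Lemma 7 with $L=48\ln\frac{2K}{K+1-k}$ proves the second claim.

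For theorem 1, the upper bound for $m\le n/2$ is theorem 3 with $\alpha=1$. The bound for $n/2<m<n$ combines (6) with theorem 4. The bound for $m\ge n$ is theorem 4. ∎

## Appendix D. Lower Bounds

In D.1–D.3 we assume $2\le K\le\min(m,n)/64$. In D.1 and D.2 the metric is discrete and $P$ is drawn from a prior. One known point, the *anchor*, carries all the mass not otherwise assigned. We write $N_a$ for the number of references equal to $a$.

### D.1 Nearly Equal Masses

**Lemma 8.** *If $m\le n$, every selection rule has worst-case error $\gtrsim\sqrt{m/n}$.*

*Proof.* Put $p=8/m$ and $\theta=\frac1{100}\sqrt{m/n}$. Take the anchor and $2K$ pairs of points. In each pair, an independent fair coin decides which point has mass $(1+\theta)p$ and which has mass $(1-\theta)p$. The pairs have total mass $4Kp\le1/2$. Choosing the anchor whenever it is a candidate shows that
$$V\le4Kp+(4Kp)^m\le8Kp.$$

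In a pair $\{a,a'\}$, the posterior odds that $a$ is the heavier point are $\left(\frac{1+\theta}{1-\theta}\right)^{N_a-N_{a'}}$. Call $a$ *safe* if these odds exceed 3. This requires $3\theta(N_a-N_{a'})>1$. We have
$$\mathbb E(N_a-N_{a'})^2\le2np+(2np\theta)^2,\qquad 2np\theta^2=0.0016.$$
By Markov's inequality, a pair contains a safe point with probability less than $0.015$. It contains at most one.

Let $\mathcal G$ be the event that all of the following hold:

- the anchor is a candidate;
- at least $K$ pairs lie entirely in $S$;
- at most $K/4$ points are safe.

A given pair fails to lie in $S$ with probability at most $2(1-p/2)^m\le2e^{-4}$. By Markov's inequality, $\Pr(\mathcal G)\ge1-2^{-m}-4e^{-4}-0.12\ge3/4$. The event $\mathcal G$ is determined by the data.

On $\mathcal G$, the set $\hat\nu$ consists of the anchor and $K-1$ heavier points. We may assume that on $\mathcal G$ the rule outputs the anchor and exactly $K-1$ other points, since this can be arranged without seeing the coins and without increasing $\mathrm{Ecc}$. At least $K-1-K/4\ge K/4$ of these other points are not safe. Each of those is the lighter point of its pair with posterior probability at least $1/4$.

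Off $\mathcal G$, the excess cost over $\hat\nu$ is nonnegative. The expected excess cost under the prior is therefore at least
$$\tfrac34\cdot\tfrac K4\cdot\tfrac14\cdot2\theta p=\tfrac3{32}K\theta p.$$
Some outcome of the coins thus gives relative error at least $3\theta/256$. ∎

### D.2 Heavy Points That Look Light

**Lemma 9.** *Let $n/2<m\le n$ and $\varepsilon=1-m/n$. Put $\mu=\frac14\min\{\Lambda,\ \frac1\varepsilon\ln\frac1\varepsilon\}$, where the second entry is $\infty$ if $\varepsilon=0$. Every selection rule has worst-case error $\gtrsim\mu$.*

*Proof.* By lemma 8 we may assume that $\mu$ exceeds a large universal constant. Put
$$H=K-1,\qquad q=\mu/n\le\tfrac18,\qquad b=\Pr(\mathrm{Bin}(n,q)\le2),\qquad J=\lceil Hb\rceil\le H.$$
Then
$$b\ge\tfrac{\mu^2}4(1-q)^n\ge\tfrac{\mu^2}4e^{-2\mu}\ge\tfrac{\mu^2}{4\sqrt K}.\tag{10}$$
So $Hb\ge\mu^2/8$ is also large.

Take the anchor and $H+J$ other points. A uniformly random set $I$ of $J$ of these points is *light*, with mass $1/n$ each. The remaining $H$ are *heavy*, with mass $q$ each. Since $\mu\le n/(4K)$, the anchor has mass at least $1/2$.

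*The benchmark.* Choose all candidates that are not light, or any candidate if there are none. This set is feasible. Using (4) for the anchor,
$$V\le2\left(J/n+Hq(1-q)^m\right).$$
We claim that $e^{2\varepsilon\mu}\le\mu$. This is clear if $\varepsilon\mu\le1$. Otherwise $1/\varepsilon<\mu$, and $2\varepsilon\mu\le\frac12\ln\frac1\varepsilon\le\ln\mu$. Hence
$$(1-q)^m\le e^{2\varepsilon\mu}(1-q)^n\le\mu(1-q)^n.$$
By (10), $Hq(1-q)^m\le4Hb/n\le4J/n$. So $V\le10J/n$ for every $I$.

*The rule.* The posterior probability of $I$ is proportional to $\prod_{a\in I}\mu^{-N_a}$. Exchanging two non-anchor points shows that the one with the larger count has at least as large a posterior mean mass. Among all sets of at most $K$ points, the posterior expected cost is therefore minimized by the anchor together with the $H$ most frequent other points. It suffices to bound the cost of this choice. It omits $J$ points, so it omits as many heavy points as it retains light ones.

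Let $U$ count the heavy points with $N_a\le2$, and let $U'$ count the light points with $N_a\ge3$. Either every non-anchor point with count at most 2 is omitted, or every point with count at least 3 is retained. In both cases at least $\min(U,U')$ heavy points are omitted.

We have $\mathbb EU=Hb\ge J/2$. Since $n\ge128$, we also have $\mathbb EU'\ge J\Pr(\mathrm{Bin}(n,1/n)=3)\ge J/20$.

Multinomial counts are negatively associated [14]. In particular, two increasing functions, or two decreasing functions, of distinct counts have nonpositive covariance. So, given $I$, each of $U$ and $U'$ has variance at most its mean. Since $J$ is large, Chebyshev's inequality gives $\min(U,U')\ge J/40$ with probability at least $1/2$.

Every rule thus has expected cost at least $\mu J/(80n)$ under the prior. For some $I$, its relative error is at least $\mu/800-1\gtrsim\mu$. ∎

### D.3 More Candidates than References

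**Lemma 10.** *If $m>n$, then $\mathcal E(K,m,n)\ge2^{m-n}-1$.*

*Proof.* Take two groups of $M$ points, with distance $\eta<1$ within a group and distance 1 between groups. Let $P$ be uniform. If $S$ meets both groups, then $\mathrm{Ecc}(\hat\nu)\le\eta$. Otherwise $\mathrm{Ecc}(\hat\nu)\le\eta+1/2$. Hence $V\le\eta+2^{-m}$.

Suppose the references are distinct and lie in one group. Every feasible set then has $n\widehat{\mathrm{Ecc}}\ge(n-K)\eta$, with equality exactly when it consists of $K$ references. So $\hat{\hat\nu}$ misses the other group, and $\mathrm{Ecc}(\hat{\hat\nu})\ge1/2$. The probability of this event tends to $2^{1-n}$ as $M\to\infty$. Let $M\to\infty$ and $\eta\to0$. ∎

*Proof of the lower bounds in theorem 1.* Lemmas 8 and 9 cover $m\le n$. At $m=n$ we use $\Lambda\ge\ln2$, so that $\Lambda+1\lesssim\Lambda$.

For $m>n$, the sample medoid is a function of $X_1,\dots,X_m$. It is therefore a selection rule for the problem with $m$ candidates and $m$ references, which has the same benchmark $V$. Lemma 9 gives $\mathcal E(K,m,n)\gtrsim\min\{\ln K,m/K\}\ge\Lambda$. Lemma 10 supplies the term $2^{m-n}$. ∎

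### D.4 Proof of Proposition 1

Fix $K,m,n$ and let $q>0$ be small. Take points $b_1,\dots,b_K,w$, each of mass $q$. Spread the remaining mass uniformly over $K$ groups $\Gamma_1,\dots,\Gamma_K$, each with $\max(m,n)$ points. Put $\eta=q^{m+1}$ and define a symmetric dissimilarity by
$$d(b_l,w)=1,\qquad d(b_l,z)=\eta/4\quad(z\in\Gamma_l),$$
with all other distinct pairs at distance $\eta$.

A group point has eccentricity at most $\eta$, and every point has eccentricity at most $\eta+Kq$. Hence
$$V\le\eta+Kq\left((K+1)q\right)^m=\left(1+K(K+1)^m\right)q^{m+1}.$$

Consider the event that $X_l=b_l$ for all $l\le K$, that the other $X_i$ with $i\le\max(m,n)$ are distinct group points, and that each group contains at least two references. Since $n\ge3K$, this event has probability at least $c\,q^K$ for small $q$, where $c>0$ depends only on $K,m,n$.

On this event, define the saving of a feasible set $C$ as
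$$n\eta-n\widehat{\mathrm{Ecc}}(C)=\sum_{i\le n}\max_{x\in C}\left(\eta-d(X_i,x)\right).$$
All the terms are nonnegative, so savings are subadditive. A single group point saves at most $7\eta/4$. Each $b_l$ saves at least $5\eta/2$, and the savings of the $b_l$ add exactly. So $\hat{\hat\nu}=\{b_1,\dots,b_K\}$, whose eccentricity is at least $q$.

Thus $\mathbb E\,\mathrm{Ecc}(\hat{\hat\nu})\ge c\,q^{K+1}$. Since $m>K$, the ratio of this quantity to $V$ tends to infinity as $q\to0$. ∎
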